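# Finite Sample Justifications for the Bayesian Empirical Likelihood under Tilt-Stable Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the Bayesian empirical likelihood (BEL) posterior with the exact posterior of a semiparametric model that projects a random distribution onto the moment restrictions. The moment functions are bounded and fixed in number, and the Lagrange multiplier of the projection is confined to a fixed ball. The nonparametric prior is *tilt stable*, that is, log-Lipschitz under exponential tilts from an algebra containing the moment functions. This class includes all Dirichlet processes and many density priors. For every such prior, the integrated likelihood equals the empirical likelihood times an explicit weight, with relative error $O(n^{-1/2})$, wherever the sample second moments are nondegenerate and the sample multiplier lies in the ball. The two posteriors therefore merge in compact, continuous, nondegenerate models with a unique pseudo-true value whose multiplier lies in the ball. After a data-free reweighting of the prior, they merge without identification, entropy conditions, or smoothness in the parameter: nondegenerate second moments and prior mass near the identified set suffice. If this mass behaves like a power of the radius, the expected total variation distance is $O(n^{-1/2})$. We give an example in which no prior attains a faster rate.

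Keywords: Bayesian empirical likelihood; Integrated likelihood; Quasi-invariance; Weak identification

## 1 Introduction

A moment restriction $\int m_\theta\,dQ=0$ does not supply a likelihood for $\theta$. The Bayesian empirical likelihood (BEL) of Owen (2001) and Lazar (2003) inserts the empirical likelihood (EL) into the Bayes rule instead. One would like to know whether the outcome approximates the posterior of a researcher who places a prior on the unknown distribution.

Sueishi (2024) studied this question by writing the model as $\{P_{\theta,\eta}\}$, where $P_{\theta,\eta}$ is a Kullback–Leibler (KL) projection of a nuisance distribution $\eta$. His Theorems 5.1 and 6.1 give the BEL posterior and the semiparametric posterior the same normal limit. This route needs correct specification, strong identification, and differentiability in $\theta$, and it gives no error bound. Its conditions on the nuisance space also exclude a Dirichlet prior for a mean on three points (Remark 2.1).

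This paper compares the two likelihoods directly. We use the same projection model, with a fixed number of bounded moment functions, and restrict the multiplier of the projection to a fixed ball. We replace the conditions on the nuisance space by one requirement, tilt stability of the prior. There are three results.

First, for *every* tilt-stable prior, the integrated likelihood is the EL times an explicit weight, up to a relative error of order $n^{-1/2}$ (Theorem 4.1). This holds sample by sample, wherever the sample second moments are nondegenerate and the EL multiplier is in the ball, even if the EL is exponentially small. Equivalence of the posteriors follows for compact, continuous, nondegenerate models with a unique pseudo-true value whose multiplier is in the ball (Corollary 5.1). Such models may be misspecified and nondifferentiable.

Second, equivalence can fail without identification, but an explicit reweighting of the prior restores it. With nondegenerate second moments, the expected total variation distance is of order at most $\epsilon$, a rate determined by the prior mass of approximate solutions to the moment equations (Theorem 5.2). The parameter space may be any measurable space. Standard forms of strong, partial, and weak identification all give $\epsilon\asymp n^{-1/2}$. When $\epsilon\asymp n^{-1/2}$, merging extends to Gaussian series priors if the moment functions are smooth in the data and the true distribution is fixed and in the KL support (Corollary 5.2).

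Third, in a three-point example no prior, even one that depends on $n$, comes closer to the BEL than order $n^{-1/2}$ (Theorem 6.1).

Several other studies relate quasi-posteriors to Bayesian procedures. Schennach (2005) obtained the exponentially tilted EL as a limit along a particular sequence of priors. Grendár and Judge (2009) linked the EL estimator to the posterior mode. Andrews and Mikusheva (2022) allowed weak identification and obtained the continuously updated GMM quasi-posterior as a diffuse-prior limit in a Gaussian limit experiment. Chib et al. (2018), Walker (2026), and Li et al. (2026) proved normal limits for related procedures under point identification. Belomestny et al. (2023) derived a saddlepoint expansion for scalar Dirichlet-weighted sums whose exponent is an EL-type criterion. Our bounds concern proper priors from a general class, in the original experiment.

The proofs borrow several ideas. Shifting a prior along exponential tilts is due to Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015), and Castillo (2014) used log-Lipschitz series priors for this purpose. Lemma A.3 uses the Kac–Rice device of smoothing an estimating equation; see also Skovgaard (1990). The prior mass arguments follow Schwartz (1965) and Ghosal et al. (2000).

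Section 2 describes the model and the priors, and Section 3 explains the argument informally. Sections 4 and 5 compare the likelihoods and the posteriors. Section 6 gives the lower bound, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model

We observe $X_1,\ldots,X_n$ in a standard Borel space $\mathcal X$, with empirical distribution $\mathbb P_n$. The parameter lies in a measurable space $\Theta$ with prior $\Pi_\Theta$, and $m_\theta$ takes values in $\mathbb R^l$. We write $Qf=\int f\,dQ$, use $|\cdot|$ for Euclidean and operator norms, and write $A\succeq\kappa$ if all eigenvalues of the symmetric matrix $A$ are at least $\kappa$.

Let $\mathbb B$ be a real Banach algebra of measurable functions on $\mathcal X$ with $\|1\|=1$, $\sup|h|\le\|h\|$, and $\|gh\|\le\|g\|\|h\|$. The leading case is the space of all bounded measurable functions with the supremum norm. For vector-valued functions, put $\|m\|=\sup_{|v|=1}\|v'm\|$.

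**Assumption 2.1**
*The map $(\theta,x)\mapsto m_\theta(x)$ is measurable, the components of $m_\theta$ belong to $\mathbb B$, and $\|m_\theta\|\le1$ for all $\theta$.*

The value 1 is a normalization, since rescaling $m_\theta$ leaves the EL unchanged. Fix $\rho,\kappa\in(0,1)$. Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ are positive and depend only on $(l,\rho,\kappa)$. Let $\Lambda=\{\lambda\in\mathbb R^l:|\lambda|<\rho\}$, and for $|\lambda|\le\rho$ define
$$u_{\theta,\lambda}=\log(1+\lambda'm_\theta),\qquad f_{\theta,\lambda}=\frac{m_\theta}{1+\lambda'm_\theta}.$$
Power series expansions show that these functions have components in $\mathbb B$ and that
$$\|u_{\theta,\lambda}-u_{\vartheta,\mu}\|+\|f_{\theta,\lambda}-f_{\vartheta,\mu}\|\le C(|\lambda-\mu|+\|m_\theta-m_\vartheta\|).\tag{2.1}$$
The same inequality holds pointwise in $x$. We drop the index $\theta$ when it is fixed.

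The EL ratio and the BEL posterior are
$$R_n(\theta)=\max\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_im_\theta(X_i)=0\Big\},\qquad d\Pi_n^{EL}=\frac{R_n\,d\Pi_\Theta}{Z_n},$$
where $\max\emptyset=0$ and $Z_n=\int R_n\,d\Pi_\Theta$.

The nuisance parameter $\eta$ ranges over a measurable space $H$ with prior $\Pi_H$. Each $\eta$ determines a probability measure on $\mathcal X$, denoted by the same letter. Different points may determine the same measure. The additive group $\mathbb B$ acts on $H$ by $\eta\mapsto\eta^h$, where, as measures,
$$d\eta^h=e^h\,d\eta/\eta e^h.$$
Let $E_n$ denote expectation under the *unrestricted* posterior, that is, the posterior when $\eta\sim\Pi_H$ and the data are sampled from $\eta$ itself.

**Assumption 2.2 (Tilt stability)**
*There are a constant $L\ge1$ and positive functions $r_h$ on $H$ such that, for all $g,h\in\mathbb B$, $\eta\in H$, and measurable $F\ge0$:*

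*(i) $\int F(\eta^h)r_h(\eta)\,d\Pi_H(\eta)=\int F\,d\Pi_H$.*

*(ii) $r_{g+h}(\eta)=r_g(\eta)r_h(\eta^g)$.*

*(iii) $|\log r_h(\eta)|\le L\|h\|$.*

*(iv) The version of the unrestricted posterior satisfies*
$$E_nF(\eta)=E_n\big[F(\eta^h)\,r_h(\eta)\,e^{n\mathbb P_nh}(\eta e^h)^{-n}\big].\tag{2.2}$$

Conditions (i) and (iii) say that a tilt changes prior probabilities by a factor of at most $e^{L\|h\|}$. Condition (ii) is the chain rule, and (iv) is (i) combined with the Bayes rule. We take $\eta^h$ and $r_h(\eta)$ to be jointly measurable in $\eta$ and in the parameters indexing $h$, as they are in the examples. When the sample is random, (iv) is required almost surely.

**Example 2.1 (Dirichlet processes)**
Let $\Pi_H=DP(\alpha)$ for a finite nonzero measure $\alpha$, and let $\mathbb B$ consist of all bounded measurable functions. Assumption 2.2 holds with
$$r_h(\eta)=e^{\alpha h}(\eta e^h)^{-\alpha(\mathcal X)},\qquad L=\max\{1,2\alpha(\mathcal X)\}.$$
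This is the normalized form of the quasi-invariance of the gamma process (Lo and Weng 1989; Tsilevich et al. 2001).

To check (i), let $h$ be constant on the cells $A_j$ of a finite partition. The tilt changes only the cell masses, which are independent of the distributions within cells. In log-ratio coordinates for the non-null cells, the tilt is a translation and the prior density is proportional to $\prod_j\eta(A_j)^{\alpha(A_j)}$. This gives (i). Uniform approximation extends it to bounded $h$, first for bounded continuous functions of finitely many $\eta(A)$ and then for all $F$. The same identity for the conjugate posterior $DP(\alpha+n\mathbb P_n)$ is (iv).

**Example 2.2 (Any density prior with a random tilt)**
Let $\mathcal X=[0,1)^d$ and $s>d$. Let $\mathbb B_s$ consist of the real functions $h=\sum_{k\in\mathbb Z^d}c_ke^{2\pi ik'x}$ with $\|h\|=\sum_k(1+|k|)^s|c_k|<\infty$. It contains all sufficiently smooth periodic functions. Draw a density $p_0$ from an arbitrary prior, and let $\eta$ have density proportional to
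$$p_0(x)\exp\Big\{\sigma\sum_k(1+|k|)^{-s}\xi_k\,(\cos2\pi k'x+\sin2\pi k'x)\Big\}.$$
Here $\sigma>0$ may be arbitrarily small. The $\xi_k$ are i.i.d., integrable, and independent of $p_0$, with a density $q$ whose logarithm is $L_0$-Lipschitz. Laplace and logistic densities qualify.

Take $H$ to be the set of pairs $(p_0,(\xi_k))$ with $\sum_k(1+|k|)^{-s}|\xi_k|<\infty$. A tilt by $h$ shifts $\xi_k$ by a number $a_k$, with $\sum_k|a_k|\le\sqrt2\|h\|/\sigma$. Conditions (i)–(iii) hold with $r_h=\prod_kq(\xi_k+a_k)/q(\xi_k)$ and $L=\max\{1,\sqrt2L_0/\sigma\}$. For (i), shift finitely many coordinates and use bounded convergence. The Bayes formula gives (iv) whenever the marginal density of the sample is positive and finite.

We now impose the moment restrictions. Let $H_\theta$ be the set of $\eta$ for which $\eta m_\theta m_\theta'$ is nonsingular and $\eta f_{\theta,\lambda}=0$ has a root $\lambda_\eta(\theta)\in\Lambda$. The root is unique because $\eta u_{\theta,\lambda}$ is strictly concave in $\lambda$. For $\eta\in H_\theta$, the projection of Sueishi (2024) is
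$$dP_{\theta,\eta}=\frac{d\eta}{1+\lambda_\eta(\theta)'m_\theta}.$$
It is a probability measure with $P_{\theta,\eta}m_\theta=0$. Projected priors were proposed earlier by Kitamura and Otsu (2011).

The semiparametric method treats the data as i.i.d. from $P_{\theta,\eta}$ and uses the joint prior proportional to
$$1\{\eta\in H_\theta\}\,b_\theta(\lambda_\eta(\theta),\eta)\,d\Pi_H(\eta)\,d\Pi_\Theta(\theta),\tag{2.3}$$
whose mass we assume to be positive. We consider two weights. The *plain* weight is $b=1$, which simply restricts the product prior. The *adjusted* weight is
$$b_\theta(\lambda,\eta)=r_{-u_\lambda}(\eta)\,\frac{\{\det_\kappa(\eta\,mf_\lambda')\}^{1/2}}{\det_\kappa(\eta f_\lambda f_\lambda')},\qquad {\det}_\kappa A=\max\{\det A,(\kappa/4)^l\}.\tag{2.4}$$
Neither involves the data or $n$. Under either weight, the marginal prior of $\theta$ is $\Pi_\Theta$ multiplied by a data-free function.

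Assumption 2.2 gives $|\log r_{g+h}(\eta)/r_g(\eta)|\le L\|h\|$ and $|\log r_g(\eta^h)/r_g(\eta)|\le2L\|h\|$. Also, $|\log d\eta^h/d\eta|\le2\|h\|$. Hence both weights are continuous in $\lambda$ and satisfy
$$|\log b_\theta(\lambda,\eta)|\le CL,\qquad|\log b_\theta(\lambda,\eta^h)-\log b_\theta(\lambda,\eta)|\le CL\|h\|.\tag{2.5}$$
In particular, (2.3) is proper. Since $dP_{\theta,\eta}/d\eta=\exp(-u_{\lambda_\eta})$, the marginal posterior of $\theta$ is $d\Pi_n\propto S_n\,d\Pi_\Theta$, where
$$S_n(\theta)=\Big(\frac{2\pi}n\Big)^{l/2}E_n\big[1\{\eta\in H_\theta\}\,b_\theta(\lambda_\eta,\eta)\exp(-n\mathbb P_nu_{\lambda_\eta})\big].$$
The leading factor is only a convenient scaling. We write $\mathrm{TV}$ for total variation distance and set it to one if either posterior is undefined.

**Remark 2.1**
Our conditions and those of Theorem 6.1 in Sueishi (2024) are not nested. That theorem assumes that $P_{\theta,\eta}$ equals the true distribution $P$ only at $(\theta_0,P)$. However, $\eta=(1+\lambda'm_{\theta_0})P$ projects to $P$ for every small $\lambda$, so these measures must be excluded from $H$.

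Moreover, its Assumption 6.3 (i) implies that $\theta_0$ maximizes $P\log p_{\theta,\eta}$ for every $\eta\in H$, where $p_{\theta,\eta}$ is the density of $P_{\theta,\eta}$. Take $m_\theta(x)=x-\theta$, $P$ uniform on $\{-1,0,1\}$, and $\eta=(1+\lambda x)Q$ with $Q=(q,1-2q,q)$. The score at $\theta_0=0$ equals $\lambda$ at $x=0$ and has $Q$-mean zero. Its $P$-mean is therefore $\lambda(1-1/(3q))$. Thus the full-support members of $H$ must satisfy $\lambda=0$ or $q=1/3$. Our results impose neither requirement.

## 3 Overview

This section is informal and is not used in the proofs. Fix $\theta$, let $\hat\lambda$ be the EL multiplier, and put $f=f_{\hat\lambda}$. The map
$$\nu\mapsto Q=\nu/(1+\hat\lambda'm)$$
sends $\{\nu:\nu f=0\}$ onto the model $\{Q:Qm=0\}$. It multiplies the likelihood of *every* such $\nu$ by the same number,
$$\prod_{i=1}^n\{1+\hat\lambda'm(X_i)\}^{-1}=R_n(\theta).$$
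The EL therefore factors out of the integral over the model exactly, and tilt stability controls the accompanying change in the prior.

What remains is an integral over $\{\nu f=0\}$. This set contains $\mathbb P_n$, so it passes through the center of the unrestricted posterior. Tilts by $t'f$ move away from it and reduce the likelihood by roughly $\exp\{-nt'(\nu ff')t/2\}$. An $l$-dimensional Laplace approximation then relates the remaining integral to the unrestricted marginal likelihood, which is free of $\theta$. No step expands in $\theta$, and this is why identification plays no role in the comparison of likelihoods.

## 4 Integrated Likelihood

Let $G_n$ be the set of $\theta$ for which $\mathbb P_nm_\theta m_\theta'\succeq\kappa$ and $\mathbb P_nf_{\theta,\lambda}=0$ has a root $\hat\lambda=\hat\lambda(\theta)\in\Lambda$. Define
$$\bar R_n(\theta)=\exp\Big(-n\max_{|\lambda|\le\rho}\mathbb P_nu_{\theta,\lambda}\Big).$$
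Lemma A.1 shows that $R_n\le\bar R_n$, with equality on $G_n$. For $\theta\in G_n$, put $g_\lambda=u_\lambda-u_{\hat\lambda}$ and
$$J_n(\lambda)=\frac{\det(\mathbb P_nf_\lambda f_{\hat\lambda}')}{\det(\mathbb P_nf_{\hat\lambda}f_{\hat\lambda}')^{1/2}},\qquad W_n(\theta)=\int_\Lambda J_n(\lambda)\,E_n\big[b_\theta(\lambda,\eta^{g_\lambda})r_{g_\lambda}(\eta)\big]\,d\lambda.$$

**Theorem 4.1**
*Suppose that Assumptions 2.1 and 2.2 hold with $L\le\sqrt n$, and use either weight. Then $S_n(\theta)\le e^{CL}\bar R_n(\theta)$ for all $\theta$. For all $\theta\in G_n$, we have $|\log W_n(\theta)|\le CL$ and*
$$\left|\frac{S_n(\theta)}{R_n(\theta)W_n(\theta)}-1\right|\le\frac{CL}{\sqrt n}.$$

The theorem assumes nothing about how the data were generated. The nonparametric prior enters the error only through $L$, so it may depend on $n$. The next result describes how much $W_n$ varies.

**Proposition 4.1**
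*Under the conditions of Theorem 4.1, fix any $\theta_*\in\Theta$ and consider one of the following cases.*

*(a) The weight is adjusted, and $U_n(\theta)=|\mathbb P_nm_\theta|$.*

*(b) The weight is plain, and $U_n(\theta)=\|m_\theta-m_{\theta_*}\|$.*

*(c) The weight is plain, $\Pi_H$ and $L$ are as in Example 2.1, and $U_n(\theta)=(\mathbb P_n+\bar\alpha)|m_\theta-m_{\theta_*}|$, where $\bar\alpha=\alpha/\alpha(\mathcal X)$.*

*Then there is a number $w$, free of $\theta$, such that $|\log w|\le CL$ and*
$$|\log\{W_n(\theta)/w\}|\le CL\{n^{-1/2}+U_n(\theta)\}\qquad\text{for all }\theta\in G_n.$$
*In case (c), we also have*
$$W_n(\theta)=e^{O(L/\sqrt n)}\int_\Lambda J_n(\lambda)\,e^{\alpha g_\lambda}\,d\lambda.\tag{4.1}$$

## 5 Equivalence of the Posteriors

Let $T_n=Z_n^{-1}\int_{G_n^c}\bar R_n\,d\Pi_\Theta$, and let $\Pi_n^W$ be the probability measure proportional to $1_{G_n}W_n\,d\Pi_n^{EL}$.

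**Theorem 5.1**
*Suppose that Assumptions 2.1 and 2.2 hold with $L\le\sqrt n$ and that $Z_n>0$. For either weight,*
$$\mathrm{TV}(\Pi_n,\Pi_n^W)\le CLn^{-1/2}+e^{CL}T_n.\tag{5.1}$$
*In each case of Proposition 4.1,*
$$\mathrm{TV}(\Pi_n,\Pi_n^{EL})\le\int\big(e^{CL(n^{-1/2}+U_n)}-1\big)\,d\Pi_n^{EL}+e^{CL}T_n.\tag{5.2}$$

For fixed $L$ and $T_n\to0$, (5.1) gives a necessary and sufficient condition for merging: $W_n$, divided by its BEL mean, must tend to one in $L_1(\Pi_n^{EL})$. We first verify merging for the plain weight when the BEL concentrates at a point. Put $\mathcal D(\theta)=\max_{|\lambda|\le\rho}Pu_{\theta,\lambda}$.

**Corollary 5.1**
*Let the data be i.i.d. from a fixed $P$. Suppose that Assumptions 2.1 and 2.2 hold for a fixed model and fixed priors, and that:*

*(i) $\Theta\subset\mathbb R^p$ is compact.*

*(ii) Either $\theta\mapsto m_\theta$ is continuous in $\|\cdot\|$, or $\Pi_H=DP(\alpha)$ and, at each $\theta$, the map $\vartheta\mapsto m_\vartheta(x)$ is continuous for $(P+\alpha)$-almost all $x$.*

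*(iii) $\mathcal D$ has a unique minimizer $\theta_*$, which is in the support of $\Pi_\Theta$. The matrix $Pm_{\theta_*}m_{\theta_*}'$ is nonsingular, and the maximum defining $\mathcal D(\theta_*)$ is attained in $\Lambda$.*

*Then, for the plain weight, $\mathrm{TV}(\Pi_n,\Pi_n^{EL})\to0$ in probability.*

Condition (ii) allows quantile moment functions, and (iii) allows $\mathcal D(\theta_*)>0$, which is fixed misspecification. If $Pm_\theta$ has a unique zero $\theta_0$, then $\theta_*=\theta_0$ with multiplier zero. Any total variation limit of the BEL now transfers to $\Pi_n$. In particular, whenever the efficient normal limit in Theorem 5.1 of Sueishi (2024) also holds, the conclusion of his Theorem 6.1 holds for (2.3) under every tilt-stable prior.

**Remark 5.1**
The plain weight can fail without identification. Let $\mathcal X$ have four points, let $\Pi_\Theta$ be uniform on $\{1,2\}$, and write functions on $\mathcal X$ as vectors. Take $m_1=(1,-1,0,0)$, $m_2=(0,0,1,-1)$, and $P=(p,p,1-p,1-p)/2$ with $0<p<1$. Let $\alpha$ be counting measure and let $\kappa$ be small.

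By (4.1), $W_n(1)\to2\rho\sqrt p$ and $W_n(2)\to2\rho\sqrt{1-p}$. Both EL ratios are bounded away from zero in probability, so the posteriors do not merge when $p\ne1/2$. The discrepancy depends on $P$, and hence no fixed change to the prior used in the BEL removes it for all $p$.

The adjusted weight removes this discrepancy. Let $\delta(\theta)=|Pm_\theta|$.

**Assumption 5.1**
*The data are i.i.d. from $P$, and:*

*(i) $Pm_\theta m_\theta'\succeq2\kappa$ whenever $\delta(\theta)\le\kappa$.*

*(ii) For some $\epsilon\ge n^{-1/2}$ and all integers $j\ge1$,*
$$\Pi_\Theta(\delta\le j\epsilon)\le e^{jn\epsilon^2}\,\Pi_\Theta(\delta\le\epsilon).$$

**Theorem 5.2**
*Suppose that Assumptions 2.1, 2.2, and 5.1 hold.*

*(i) For the adjusted weight,*
$$\mathbb E\,\mathrm{TV}(\Pi_n,\Pi_n^{EL})\le CL\epsilon.$$

*(ii) Suppose also that $\|m_\theta-m_{\theta_0}\|\le A\,\delta(\theta)$ for some $\theta_0$, some $A\ge1$, and all $\theta$. Then, for the plain weight, the same expectation is at most $CAL\epsilon$.*

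Since $C$ depends only on $(l,\rho,\kappa)$, the distribution, the model, and the priors may all vary with $n$. Assumption 5.1 (ii) covers the following situations.

- If $\Pi_\Theta(\delta\le s)\asymp s^q$ for $0<s\le1$ and some $q\ge0$, it holds with $\epsilon=Kn^{-1/2}$ for a large constant $K$. This includes regular models, where $q=p$, and set-identified or rank-deficient models with such power behavior.
- If $\Pi_\Theta(\delta\le K_0n^{-1/2})$ is bounded away from zero along a sequence of distributions, as under weak identification, it again holds with $\epsilon\asymp n^{-1/2}$.
- It holds whenever $\Pi_\Theta(\delta\le\epsilon)\ge e^{-n\epsilon^2}$. For a fixed model, fixed priors, and fixed $P$, some $\epsilon\to0$ thus works as soon as $\Pi_\Theta(\delta\le s)>0$ for all $s>0$. The space $\Theta$ may be infinite dimensional.

When $\epsilon\asymp n^{-1/2}$, merging requires only $L=o(\sqrt n)$. This allows Dirichlet processes with total mass $o(\sqrt n)$. It also lets us treat Gaussian priors, which violate Assumption 2.2 (iii), by approximation.

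**Corollary 5.2**
*Let $\Pi_H$ and $r_h$ be as in Example 2.2, but with standard normal $\xi_k$. Let the model, the priors, and $P$ be fixed. Suppose that Assumption 2.1 holds for $\mathbb B_{s+1}$, that Assumption 5.1 holds with $\epsilon=Kn^{-1/2}$ for a constant $K$, and that $\Pi_H(\eta:P\log(dP/d\eta)<t)>0$ for all $t>0$. Then (2.3) is proper, and $\mathbb E\,\mathrm{TV}(\Pi_n,\Pi_n^{EL})\to0$ for the adjusted weight. The same holds for the plain weight under the additional condition in Theorem 5.2 (ii).*

No entropy bound or contraction rate for $\eta$ is needed.

## 6 Lower Bound

Let $\mathcal X=\Theta=\{1,2,3\}$, let $P$ and $\Pi_\Theta$ be uniform, and take
$$m_1=(0,1,-1),\qquad m_2=(1,0,-1),\qquad m_3=(1,2,-3)/3.\tag{6.1}$$
Consider any joint prior $\Gamma$ on pairs $(\theta,Q)$ with $Qm_\theta=0$. Let $\Pi_n^\Gamma$ be the posterior of $\theta$ when the data are modeled as i.i.d. from $Q$.

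**Theorem 6.1**
*In model (6.1), with data i.i.d. from $P$, there are absolute constants $0<c<C$ such that, for all large $n$,*
$$\frac c{\sqrt n}\le\inf_\Gamma\mathbb E\,\mathrm{TV}(\Pi_n^\Gamma,\Pi_n^{EL})\le\frac C{\sqrt n}.$$

The infimum allows priors that depend on $n$ and $P$ and have any marginal for $\theta$. The obstruction comes from the third restriction, which defines a curved exponential family. A related effect of curvature on Jeffreys mixtures appears in the study of minimax regret (Takeuchi and Barron 2024).

## 7 Conclusion

For bounded moment functions and a restricted multiplier, the EL is the leading factor of the integrated likelihood under every tilt-stable prior. The remaining weight is asymptotically constant under the conditions of Corollary 5.1. It can matter without identification, and the adjustment (2.4) then removes it under Assumption 5.1.

We have not treated unbounded moment functions, a growing number of restrictions, or pseudo-true multipliers outside $\Lambda$. Theorem 6.1 shows that the rate $n^{-1/2}$ cannot be improved in general. It does not rule out faster rates in particular models, and we do not claim optimality when $\epsilon\gg n^{-1/2}$.

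## A Appendix

**Lemma A.1**
*Suppose that Assumption 2.1 holds, and write $\bar m=\mathbb P_nm_\theta$.*

*(i) $R_n\le\bar R_n\le\exp(-\rho n|\bar m|^2/4)$, and $R_n=\bar R_n$ on $G_n$.*

*(ii) On $G_n$, $|\hat\lambda|\le8|\bar m|/\kappa$ and $R_n\ge\exp(-2n|\bar m|^2/\kappa)$.*

*(iii) If $\mathbb P_nm_\theta m_\theta'\succeq\kappa$ and $|\bar m|<\kappa\rho/8$, then $\theta\in G_n$.*

**Proof** For feasible $(p_i)$, the arithmetic–geometric mean inequality gives $\prod_inp_i\{1+\lambda'm(X_i)\}\le1$. Thus $R_n\le\bar R_n$. On $G_n$, the weights $np_i=1/\{1+\hat\lambda'm(X_i)\}$ are feasible and attain equality. For the bound on $\bar R_n$, take $\lambda=\rho\bar m/2$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

If $\mathbb P_nmm'\succeq\kappa$, the inequality $\log(1+x)\le x-x^2/8$ for $|x|<1$ gives
$$\mathbb P_nu_\lambda\le|\lambda||\bar m|-\kappa|\lambda|^2/8.$$
The maximum of the left side is nonnegative, which yields (ii). Under (iii), the right side is negative when $|\lambda|=\rho$, so the maximum is interior. □

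**Lemma A.2**
*Suppose that Assumption 2.2 holds with $L\le\sqrt n$. Let $\beta$ be a bounded positive measurable function on $H$ with $|\log\{\beta(\zeta^h)/\beta(\zeta)\}|\le C_0L\|h\|$. Then, for $\|g\|\le a$,*
$$E_n\big[\beta(\zeta)\,e^{\sqrt n|\zeta g-\mathbb P_ng|}\big]\le2e^{(1+C_0)a+a^2/2}\,E_n\beta.$$

**Proof** Apply (2.2) with $F=\beta$ and $h=\pm g/\sqrt n$. Hoeffding's lemma gives $\zeta e^h\le\exp\{\zeta h+a^2/(2n)\}$. Therefore
$$E_n\beta\ge e^{-(1+C_0)a-a^2/2}\,E_n\big[\beta\,e^{\pm\sqrt n(\mathbb P_ng-\zeta g)}\big].$$
Add the two inequalities. □

The next lemma is the exact form of the argument in Section 3. Fix $\theta$ and $|\mu|\le\rho$. Put $f=f_\mu$, $g_\lambda=u_\lambda-u_\mu$, $\chi(t)=(1-|t|)_+$, and
$$\mathcal N(\nu)=\int_{\mathbb R^l}\chi(t)\,e^{-nt'\mathbb P_nf}(\nu e^{-t'f})^{-n}\,dt.$$
If $\mathrm{Var}_\zeta f$ is nonsingular and the equation $\zeta^{t'f}f=0$ has a root $t_\zeta$, necessarily unique, put $\nu=\zeta^{t_\zeta'f}$ and
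$$J(\lambda,\zeta)=\Big(\frac{2\pi}n\Big)^{l/2}\frac{\chi(t_\zeta)}{\mathcal N(\nu)}\,\frac{\det(\nu f_\lambda f')}{\det(\nu ff')}.$$
For all other $\zeta$, put $J=0$ and $t_\zeta=0$.

**Lemma A.3**
*Suppose that Assumptions 2.1 and 2.2 hold. Then, with $h=g_\lambda+t_\zeta'f$,*
$$S_n(\theta)=e^{-n\mathbb P_nu_\mu}\int_\Lambda E_n\big[J(\lambda,\zeta)\,b(\lambda,\zeta^h)\,r_h(\zeta)\big]\,d\lambda.$$

**Proof** Let $\psi(s)=\min\{1,(s-1)_+\}$, let $e(\eta)$ be the smallest eigenvalue of $\eta mm'$, and define
$$b_j(\lambda,\eta)=b(\lambda,\eta)\,\psi(j(\rho-|\lambda|))\,\psi(je(\eta)).$$
By monotone convergence on both sides, it suffices to prove the identity with $b_j$ in place of $b$. Let $\varphi$ be a continuous probability density supported in the unit ball, and let $\varphi_\gamma(y)=\gamma^{-l}\varphi(y/\gamma)$. We evaluate in two ways the limit as $\gamma\to0$ of
$$I_\gamma=E_n\int_\Lambda b_j(\lambda,\eta)\,e^{-n\mathbb P_nu_\lambda}\det(\eta f_\lambda f_\lambda')\,\varphi_\gamma(\eta f_\lambda)\,d\lambda.$$

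*First evaluation.* If $e(\eta)>0$, the map $\lambda\mapsto\eta f_\lambda$ is the gradient of a strictly concave function, with derivative $-\eta f_\lambda f_\lambda'$. It is thus a diffeomorphism of $\Lambda$ onto an open set. After the substitution $y=\eta f_\lambda$, the inner integral is the $\varphi_\gamma$-average of a continuous, compactly supported function that is bounded uniformly in $\eta$. Its value at zero is $1\{\eta\in H_\theta\}b_j(\lambda_\eta,\eta)\exp(-n\mathbb P_nu_{\lambda_\eta})$. By dominated convergence, $(2\pi/n)^{l/2}I_\gamma$ tends to $S_n(\theta)$ computed with $b_j$.

*Second evaluation.* Multiply the integrand by
$$1=\int\frac{\chi(t)\,e^{-nt'\mathbb P_nf}(\eta^{-g_\lambda}e^{-t'f})^{-n}}{\mathcal N(\eta^{-g_\lambda})}\,dt.$$
By Tonelli's theorem, we may fix $(\lambda,t)$ and apply (2.2) with $h=g_\lambda+t'f$, which replaces $\eta$ by $\zeta^h$. Write $\nu_t=\zeta^{t'f}$, $z=\nu_tf$, and $D=\nu_te^{g_\lambda}\in[c,C]$. The identities $e^{g_\lambda}=1+(\lambda-\mu)'f$ and $e^{g_\lambda}f_\lambda=f$ give
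$$D=1+(\lambda-\mu)'z,\qquad\zeta^hf_\lambda=z/D,\qquad\zeta^hf_\lambda f_\lambda'=\nu_tf_\lambda f'/D.$$
In addition, $(\zeta^h)^{-g_\lambda}=\nu_t$, $\zeta e^h=D\,\zeta e^{t'f}$, and $\nu_te^{-t'f}=1/\zeta e^{t'f}$. The factors involving $\zeta e^{t'f}$ and $t'\mathbb P_nf$ cancel, leaving
$$I_\gamma=e^{-n\mathbb P_nu_\mu}\int_\Lambda E_n\int b_j(\lambda,\zeta^h)\,r_h(\zeta)\,\frac{\chi(t)\det(\nu_tf_\lambda f')}{\mathcal N(\nu_t)\,D^{n+l}}\,\varphi_\gamma(z/D)\,dt\,d\lambda.$$

Where the integrand is nonzero, we have $|t|\le1$, $|z|\le C\gamma$, and $e(\zeta^h)\ge1/j$. For all $\gamma$ below a threshold independent of $(\lambda,\zeta,t)$, it follows that $\mathrm{Var}_{\nu_t}f=\nu_tff'-zz'\succeq c/j$ there. Thus only those $\zeta$ with nonsingular $\mathrm{Var}_\zeta f$ contribute. For them, $t\mapsto z$ is the gradient of the strictly convex function $\log\zeta e^{t'f}$ and is a diffeomorphism onto an open set, with derivative $\mathrm{Var}_{\nu_t}f$.

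Change variables from $t$ to $z$. The function multiplying $\varphi_\gamma(z/D)$ is continuous and compactly supported. On the support of the integrand, it is bounded uniformly in $(\lambda,\zeta,\gamma)$. The kernel $\varphi_\gamma(z/\{1+(\lambda-\mu)'z\})$ on $|z|\le C\gamma$ has bounded mass, and this mass tends to one. Hence the inner integral converges boundedly to the value of the multiplying function at $z=0$, which is zero if no root exists. At $z=0$ we have $D=1$ and $t=t_\zeta$, and the Jacobian is $\det(\nu ff')$. Dominated convergence gives the stated formula. □

**Proof of Theorem 4.1** In Lemma A.3, let $\mu$ maximize $\mathbb P_nu_\lambda$ over $|\lambda|\le\rho$, so that $e^{-n\mathbb P_nu_\mu}=\bar R_n(\theta)$. Since $\nu f=0$, Hoeffding's lemma gives $\nu e^{-t'f}\le e^{C|t|^2}$. Integrating over the half-space $t'\mathbb P_nf\le0$ shows that $\mathcal N(\nu)\ge cn^{-l/2}$. Also, $f_\lambda f'$ is $ff'$ times a scalar in $[c,C]$. Hence
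$$0\le J(\lambda,\zeta)\le C.\tag{A.1}$$
Where $J>0$, we have $\|h\|\le C$. The first claim follows from (2.5) and Assumption 2.2 (iii).

Now let $\theta\in G_n$. Then $\mu=\hat\lambda$, $\mathbb P_nf=0$, and $\mathbb P_nf_\lambda f'\succeq\kappa/4$ for all $\lambda\in\Lambda$. Thus $c\le J_n\le C$ and $|\log W_n|\le CL$. For fixed $\lambda$, define
$$\Delta(\zeta)=|\zeta f|+|(\zeta-\mathbb P_n)ff'|+|(\zeta-\mathbb P_n)f_\lambda f'|+|(\zeta-\mathbb P_n)mf'|.$$
Lemma A.2 and Hölder's inequality give, for each constant $C_1$ and each $\beta$ as in that lemma,
$$E_n\big[\beta\,e^{C_1\sqrt n\Delta}\big]\le C\,E_n\beta,\tag{A.2}$$
where $C$ also depends on $C_0$ and $C_1$. We claim that
$$|J(\lambda,\zeta)-J_n(\lambda)|\le C(n^{-1/2}+\Delta),\qquad|t_\zeta|\le C\Delta\ \text{ whenever }J>0.\tag{A.3}$$

If $\Delta$ exceeds a small constant $c_0$, the claim follows from (A.1) and the support of $\chi$. Suppose that $\Delta\le c_0$. Then $\mathrm{Var}_\zeta f\succeq\kappa/8$. For $|t|\le1$, the density $d\nu_t/d\zeta$ is bounded below, so $\mathrm{Var}_{\nu_t}f\succeq c_1$ for a constant $c_1>0$. Consequently,
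$$\log\zeta e^{t'f}\ge-\Delta|t|+c_1|t|^2/2\qquad(|t|\le1).$$
For small $c_0$, this convex function has a minimizer $t_\zeta$ with $|t_\zeta|\le2\Delta/c_1<1$. Hence $d\nu/d\zeta=1+O(\Delta)$. It follows that $V=\nu ff'$ and $\nu f_\lambda f'$ differ from their sample counterparts by $O(\Delta)$.

For $|t|\le1$, the function $\log\nu e^{-t'f}$ equals $t'Vt/2+O(|t|^3)$ and is at least $c|t|^2$. Therefore, for all $t$,
$$\big|\chi(t)(\nu e^{-t'f})^{-n}-e^{-nt'Vt/2}\big|\le C(|t|+n|t|^3)e^{-cn|t|^2}.$$
Integration yields $(n/2\pi)^{l/2}\mathcal N(\nu)=(\det V)^{-1/2}+O(n^{-1/2})$. The left side is bounded away from zero, so we may take reciprocals. This proves (A.3).

Finally, put $\beta_\lambda(\zeta)=b(\lambda,\zeta^{g_\lambda})r_{g_\lambda}(\zeta)$. By (2.5) and the inequalities preceding it, $\beta_\lambda$ satisfies the condition of Lemma A.2, and $b(\lambda,\zeta^h)r_h(\zeta)=\beta_\lambda(\zeta)e^{O(L|t_\zeta|)}$. We use the convexity inequality
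$$e^{sy}-1\le s(e^y-1)\qquad(0\le s\le1)\tag{A.4}$$
with $s=L/\sqrt n$. Together with (A.1) and (A.3), it gives
$$\big|J\,b(\lambda,\zeta^h)r_h(\zeta)-J_n\beta_\lambda\big|\le CLn^{-1/2}\,\beta_\lambda\,e^{C\sqrt n\Delta}.$$
Take expectations using (A.2), integrate over $\lambda$, and use $J_n\ge c$. The result is $|S_n/R_n-W_n|\le CLn^{-1/2}W_n$. □

**Proof of Proposition 4.1** Keep the preceding notation, and let $D=\zeta e^{g_\lambda}=1+(\lambda-\mu)'\zeta f$. Then $D\in[c,C]$ and $|\log D|\le C\Delta$.

(a) By (2.4) and Assumption 2.2 (ii), $J_n\beta_\lambda=r_{-u_\mu}(\zeta)\,Y_\lambda(\zeta)$, where
$$Y_\lambda(\zeta)=J_n(\lambda)\frac{\{\det_\kappa(\zeta mf'/D)\}^{1/2}}{\det_\kappa(\zeta f_\lambda f'/D)}=\Big\{\frac{\det\mathbb P_nmf'}{\det\mathbb P_nff'}\Big\}^{1/2}+O(\Delta)=1+O(|\mu|+\Delta).$$
Here we used that $\det_\kappa$ is Lipschitz on bounded sets, is bounded below, and equals $\det$ at the two sample matrices. Also, $Y_\lambda\in[c,C]$. Applying (A.2) with $\beta=r_{-u_\mu}$ gives
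$$W_n=\mathrm{vol}(\Lambda)\,E_n[r_{-u_\mu}]\,e^{O(|\mu|+n^{-1/2})}.$$
Since $|\log r_{-u_\mu}|\le CL|\mu|$, Lemma A.1 (ii) proves the claim with $w=\mathrm{vol}(\Lambda)$.

(b) Let $\theta,\vartheta\in G_n$. The function $\mathbb P_nu_{\theta,\lambda}$ is $\kappa/4$-strongly concave in $\lambda$, so
$$\tfrac\kappa4|\hat\lambda(\theta)-\hat\lambda(\vartheta)|\le\big|\mathbb P_nf_{\theta,\hat\lambda(\vartheta)}\big|=\big|\mathbb P_n(f_{\theta,\hat\lambda(\vartheta)}-f_{\vartheta,\hat\lambda(\vartheta)})\big|\le C\,\mathbb P_n|m_\theta-m_\vartheta|.$$
Thus the values of $\log J_n(\lambda)$ at $\theta$ and $\vartheta$ differ by at most $C\,\mathbb P_n|m_\theta-m_\vartheta|$. By (2.1), the values of $\log r_{g_\lambda}$ differ by at most $CL\|m_\theta-m_\vartheta\|$. Hence $|\log\{W_n(\theta)/W_n(\vartheta)\}|\le CL\|m_\theta-m_\vartheta\|$. If $G_n$ is nonempty, choose $\vartheta\in G_n$ with $U_n(\vartheta)\le\inf_{G_n}U_n+n^{-1/2}$. Set $w=W_n(\vartheta)$ and use the triangle inequality.

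(c) Here $r_{g_\lambda}=e^{\alpha g_\lambda}D^{-\alpha(\mathcal X)}$. Jensen's inequality and (A.2) with $\beta=1$ give $|\log E_nD^{-\alpha(\mathcal X)}|\le CL/\sqrt n$, which proves (4.1). By the pointwise form of (2.1), the values of $\alpha g_\lambda$ at $\theta$ and $\vartheta$ differ by at most $CL(\mathbb P_n+\bar\alpha)|m_\theta-m_\vartheta|$. Conclude as in (b). □

**Proof of Theorem 5.1** For nonnegative integrable $p$ and $q$ with $\int q>0$, the total variation distance between their normalizations is at most $\int|p-q|/\int q$. Take $p=S_n$.

For (5.1), we may assume $T_n\le1/2$. Take $q=1_{G_n}W_nR_n$, so that $\int q\,d\Pi_\Theta\ge e^{-CL}Z_n/2$. By Theorem 4.1, $|p-q|\le CLn^{-1/2}q$ on $G_n$ and $|p-q|\le e^{CL}\bar R_n$ elsewhere.

For (5.2), take $q=wR_n$. By Theorem 4.1 and Proposition 4.1, $|p-q|\le(e^{CL(n^{-1/2}+U_n)}-1)q$ on $G_n$ and $|p-q|\le e^{CL}w\bar R_n$ elsewhere. Integration gives both bounds. □

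**Proof of Corollary 5.1** We use the uniform law of large numbers for bounded functions on a compact parameter set that are almost surely continuous at each parameter value (Newey and McFadden 1994, Lemma 2.4). It applies to $u_{\theta,\lambda}$, $m_\theta m_\theta'$, and $|m_\theta-m_{\theta_*}|$, and their means are continuous. Hence $-n^{-1}\log\bar R_n\to\mathcal D$ uniformly in probability, and $\mathcal D$ is continuous.

The plain weight does not involve $\kappa$, so choose $\kappa$ with $Pm_{\theta_*}m_{\theta_*}'\succeq2\kappa$. By strict concavity, $\mathcal D(\theta_*)>\max_{|\lambda|=\rho}Pu_{\theta_*,\lambda}$. Thus a fixed neighborhood of $\theta_*$ lies in $G_n$ with probability tending to one. Since $\theta_*$ is in the support of $\Pi_\Theta$, we get $Z_n\ge\exp\{-n\mathcal D(\theta_*)-o_P(n)\}$.

For every open neighborhood $B$ of $\theta_*$, it follows that $Z_n^{-1}\int_{B^c}\bar R_n\,d\Pi_\Theta\to0$ in probability. Therefore $T_n\to0$ and the BEL concentrates at $\theta_*$. In the applicable case (b) or (c), $U_n$ is bounded and converges uniformly to a continuous function vanishing at $\theta_*$. Apply (5.2). □

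**Proof of Theorem 5.2** We may assume that $L\epsilon$ is below a small constant, since otherwise the bounds are trivial. In particular, $\epsilon$ is small and $L\le\sqrt n$. Put $V(\theta)=|\mathbb P_nm_\theta|+\delta(\theta)$. Use case (a) of Proposition 4.1 with $A=1$ for part (i), and case (b) with $\theta_*=\theta_0$ for part (ii). In both, $U_n\le AV$.

*Step 1: the denominator.* Let $B=\{\delta\le\epsilon\}$. Assumption 5.1 (ii) with $j=\lceil1/\epsilon\rceil$ gives $\Pi_\Theta(B)\ge e^{-2n\epsilon}$. For $\theta\in B$, we have $\mathbb E|\mathbb P_nm_\theta|^2\le2\epsilon^2$. If $\delta(\theta)\le\kappa$, Hoeffding's inequality shows that $\mathbb P_nm_\theta m_\theta'\succeq\kappa$ fails with probability at most $Ce^{-cn}$.

Let $1\le K<\kappa\rho/(8\epsilon)$, so that $e^{-cn}\le CK^{-2}$. Apply Fubini's theorem and Markov's inequality. With probability at least $1-CK^{-2}$, half of the prior mass of $B$ satisfies both $|\mathbb P_nm_\theta|\le K\epsilon$ and $\mathbb P_nm_\theta m_\theta'\succeq\kappa$. On this event, Lemma A.1 gives
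$$Z_n\ge\tfrac12\,\Pi_\Theta(B)\exp(-2K^2n\epsilon^2/\kappa).\tag{A.5}$$

*Step 2: the numerator.* The event $|\mathbb P_nm_\theta|<\delta(\theta)/2$ has probability at most $Ce^{-cn\delta(\theta)^2}$. Split on this event and use Lemma A.1 (i). For a small constant $a>0$, we obtain
$$\mathbb E\big[e^{anV(\theta)^2}\bar R_n(\theta)\big]\le Ce^{-an\delta(\theta)^2}.\tag{A.6}$$
Summing over the shells $(j-1)\epsilon\le\delta\le j\epsilon$ and using $n\epsilon^2\ge1$ yields
$$\mathbb E\int e^{anV^2}R_n\,d\Pi_\Theta\le C\,\Pi_\Theta(B)\sum_{j\ge1}e^{n\epsilon^2\{j-a(j-1)^2\}}\le\Pi_\Theta(B)\,e^{Cn\epsilon^2}.\tag{A.7}$$

*Step 3: the first term of (5.2).* By (A.5), (A.7), and Markov's inequality, $\int e^{anV^2}d\Pi_n^{EL}\le e^{CK^2n\epsilon^2}$ with probability at least $1-CK^{-2}$. On this event, Jensen's inequality for the power $1/(K^2n\epsilon^2)\le1$ gives $\int e^{aV^2/(K\epsilon)^2}d\Pi_n^{EL}\le C$. Hence
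$$\int\exp\{(n^{-1/2}+V)/(K\epsilon)\}\,d\Pi_n^{EL}\le C.$$
Let $Y$ be the minimum of one and the first term of (5.2), with $Y=1$ if $Z_n=0$. If $s=CALK\epsilon\le1$, then (A.4) gives $Y\le Cs$ on the event above. If $s>1$, this bound is trivial. After enlarging $C$, we therefore have
$$\Pr(Y>CALK\epsilon)\le CK^{-2}\qquad\text{for all }K\ge1,$$
because the event is empty when $K\ge\kappa\rho/(8\epsilon)$. Integrating over $K$ gives $\mathbb EY\le CAL\epsilon$.

*Step 4: the second term.* There is $c_2>0$ with $\mathbb E[1_{G_n^c}(\theta)\bar R_n(\theta)]\le Ce^{-c_2n}$ for all $\theta$. For $\delta(\theta)>\kappa$, this follows from (A.6). For $\delta(\theta)\le\kappa$, it follows from Lemma A.1 (i) and (iii) and the Hoeffding bound in Step 1.

Use (A.5) with $K=c_3/\epsilon$ for a small constant $c_3$. As $\epsilon$ is small, $Z_n\ge e^{-c_2n/2}/2$ with probability at least $1-C\epsilon^2$. Thus
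$$\mathbb E\min\{1,e^{CL}T_n\}\le C\epsilon^2+Ce^{C\sqrt n-c_2n/2}\le C\epsilon.$$
Steps 3 and 4 and (5.2) prove the theorem. □

**Proof of Corollary 5.2** Constants here may also depend on $d$, $s$, $\sigma$, $K$, and $A$. Let $\xi^*=\sup_k|\xi_k|/(1+|k|)$. A union bound gives $\Pi_H(\xi^*>z)\le Ce^{-z^2/2}$ for $z\ge1$. For $h\in\mathbb B_{s+1}$, the shifts satisfy $\sum_k(1+|k|)|a_k|\le C\|h\|$. Both weights are therefore at most $e^{C(1+\xi^*)}$, and (2.3) is proper.

Fix a small $\tau>0$, and put $M=\tau\sqrt n$ and $M_k=M(1+|k|)$. Define $\Pi_H^M$ by giving $\xi_k$ the density proportional to $e^{-z^2/2}$ for $|z|\le M_k$ and to $e^{-M_k|z|+M_k^2/2}$ otherwise. As in Example 2.2, this prior satisfies Assumption 2.2 on $\mathbb B_{s+1}$ with $L=CM$ for large $n$. Comparing normalizing constants gives $\Pi_H^M\ge c_M\Pi_H$, with equality on $\{\xi^*\le M\}$, where $1-Ce^{-M^2/2}\le c_M\le1$. Let $\Pi_n^M$ be the corresponding posterior of $\theta$. Theorem 5.2 gives $\mathbb E\,\mathrm{TV}(\Pi_n^M,\Pi_n^{EL})\le C\tau$.

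Let $\Xi$ and $\Xi^M$ be the measures (2.3) for the two priors, multiplied by $\prod_i(p_{\theta,\eta}/p)(X_i)$, where $p$ is the density of $P$. For large $n$, the weights of the two priors agree on $\{\xi^*\le M/2\}$, so $\Xi^M=c_M\Xi$ there. The likelihood ratio has mean at most one. By Fubini's theorem and the bounds on the weights, both measures have expected mass at most $Ce^{-cM^2}$ outside this set.

By Theorem 4.1, for small $\tau$ and large $n$ the total mass of $\Xi^M$ is at least
$$c_M\,e^{-CM}(1-T_n)\,Z_n\int\prod_i(p_\eta/p)(X_i)\,d\Pi_H(\eta),$$
where $p_\eta$ is the density of $\eta$. The integral is at least $e^{-o_P(n)}$, by Jensen's inequality on KL neighborhoods and the law of large numbers. By (A.5) and Step 4 above, $Z_n\ge e^{-o_P(n)}$ and $T_n\to0$ in probability. Since $M^2=\tau^2n$, the masses outside $\{\xi^*\le M/2\}$ are relatively negligible. Hence $\mathrm{TV}(\Pi_n,\Pi_n^M)\to0$ in probability. Let $n\to\infty$ and then $\tau\to0$. □

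**Proof of Theorem 6.1** The upper bound follows from Theorem 5.2 (i) with a Dirichlet prior whose base measure is counting measure, $\rho=1/2$, $\kappa=1/4$, and $\epsilon=n^{-1/2}$. For the lower bound, suppose that some priors have expected distance $o(n^{-1/2})$ along a subsequence.

Let $N=(N_1,N_2,N_3)$ be the cell counts, let $\Gamma_\theta(dq)=\Gamma(\{\theta\}\times dq)$, and define
$$M_\theta(N)=\int\prod_x(3q_x)^{N_x}\,\Gamma_\theta(dq),\qquad\hat M_\theta(N)=\max_{q:\,qm_\theta=0}\prod_x(3q_x)^{N_x}.$$
When all counts are positive, the two posteriors are proportional to $M_\theta$ and $\hat M_\theta$. Put $y(N)=(N_1-n/3,N_2-n/3)/\sqrt n$. Let $\mathcal W_a$ be the set of counts with total $n$ and $y(N)\in[-a,a]^2$.

The set $\mathcal W_3$ has order $n$ points, each of probability at least $c/n$ by Stirling's formula. The average of the distance over $\mathcal W_3$ is therefore $o(n^{-1/2})$. On $\mathcal W_3$,
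$$1\le\hat M_\theta\le\prod_x(3N_x/n)^{N_x}\le C,$$
so the BEL probabilities are bounded away from zero. Each $M_\theta$ is either zero throughout $\mathcal W_3$ or positive throughout, and so it must eventually be positive. With $e_\theta=\log(M_\theta/\hat M_\theta)$, we have
$$\min\{1,|e_\theta-e_\vartheta|\}\le C\,\mathrm{TV}(\Pi_n^\Gamma,\Pi_n^{EL})\qquad\text{on }\mathcal W_3.\tag{A.8}$$

*Step 1: $M_3$ is close to $\hat M_3$.* For fixed $n$, the function $e_1$ depends only on $N_1$, and $e_2$ depends only on $N_2$. By (A.8), there is a value $N_2^0$ for which $\min\{1,|e_1(N_1)-e_2(N_2^0)|\}$ has average $o(n^{-1/2})$ over $N_1$. Multiply $\Gamma$ by a constant so that $e_2(N_2^0)=0$. Then (A.8) shows that $\min\{1,|e_3|\}$ has average $o(n^{-1/2})$ over $\mathcal W_3$.

Consequently, each of the four corner squares $\{2\le\pm y_1\le3,\ 2\le\pm y_2\le3\}$ contains a point with $M_3\le C$. The convex hull of these four points contains $\mathcal W_2$. As a mixture of exponentials, $M_3$ is convex in $(N_1,N_2)$ on this region, so $M_3\le C$ on $\mathcal W_2$. It follows that $|M_3-\hat M_3|\le C\min\{1,|e_3|\}$ there, and
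$$\sum_{N\in\mathcal W_2}|M_3(N)-\hat M_3(N)|=o(\sqrt n).\tag{A.9}$$

*Step 2: an identity for mixtures.* Let $\psi\ge0$ be a nonzero smooth function with compact support in $(-1,1)^2$. Let $\iota_x$ be the $x$th unit vector, and define
$$\mathcal L(F)=\sum_{N'}\psi(y(N'))\sum_xm_3(x)F(N'+\iota_x),$$
where $N'$ ranges over counts with total $n-1$. Since $qm_3=0$ on the support of $\Gamma_3$, we have $\mathcal L(M_3)=0$. The coefficient of $F(N)$ in $\mathcal L(F)$ is $\sum_xm_3(x)\psi(y(N-\iota_x))$. It vanishes outside $\mathcal W_2$, and it is $O(n^{-1/2})$ because $\sum_xm_3(x)=0$. By (A.9), $\mathcal L(\hat M_3)\to0$.

*Step 3: the EL violates the identity.* The distributions with $qm_3=0$ are $q=(1+sv)/3$, where $v=(5,-4,-1)$. Let $\ell(s)=\sum_xN_x'\log(1+sv_x)$. Uniformly over $y(N')\in[-1,1]^2$, its maximizer satisfies $\hat s=O(n^{-1/2})$, and $\ell''(s)=-n\{14+o(1)\}$ on shrinking neighborhoods of zero. Adding the term $\log(1+sv_x)$ moves the maximizer by $v_x/(14n)+o(1/n)$. A Taylor expansion gives
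$$\frac{\hat M_3(N'+\iota_x)}{\hat M_3(N')}=(1+\hat sv_x)\Big\{1+\frac{v_x^2}{28n}+o(n^{-1})\Big\}.$$
Now $\sum_xm_3(x)(1+\hat sv_x)=0$ and $\sum_xm_3(x)v_x^2=18$. Hence, uniformly over the same range,
$$\sum_xm_3(x)\hat M_3(N'+\iota_x)=\hat M_3(N')\Big\{\frac9{14n}+o(n^{-1})\Big\}.$$
Since $\hat M_3\ge1$ and $n^{-1}\sum_{N'}\psi(y(N'))\to\int\psi>0$, we obtain $\liminf\mathcal L(\hat M_3)>0$. This contradicts Step 2. □
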